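# From Orders to Levels: How Many Samples Is an Unreliable Expert Worth in Causal Discovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

A guessed causal graph can help a discovery algorithm when data are scarce. The Guess2Graph framework uses the guess to order conditional independence tests. Its main theorem shows that exact recovery becomes more likely as the expert improves, but gives no rate and no finite-sample protection against an expert worse than chance. We let the guess also choose between two significance levels. This yields monotonicity on every dataset, for arbitrary experts and tests. A self-calibrating variant loses at most a prescribed success probability to any expert.

We then determine the value of the expert. For sparse, well-conditioned Gaussian DAGs on $d$ variables with small signal strength $\lambda$, and an expert who errs on each pair with probability $d^{-\gamma+o(1)}\le 1/2$, where $0\le\gamma<2$, exact skeleton recovery has the sharp threshold
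$$n=2\bigl(1+\sqrt{2-\gamma}\bigr)^2\lambda^{-2}\log d .$$
Our algorithms attain it without knowing $\gamma$, and no algorithm does better. We also find the threshold for asymmetric experts and for approximate recovery.

## 1 Introduction

Constraint-based causal discovery removes an edge when a statistical test finds its endpoints conditionally independent. With few samples some tests err, so it is natural to consult a domain expert or a language model as well. Their advice can also be wrong, and its quality is rarely known in advance.

Hiremath et al. (2025) proposed Guess2Graph (G2G), in which the expert decides only the order of the tests. Their main result, Theorem 5.3, concerns the algorithm gPC-Guess and an expert who labels each pair correctly with probability $p_\psi$, independently. It has three parts:

- The probability of recovering the skeleton increases with $p_\psi$.
- For independent tests, better predictions of separating sets reduce the expected number of tests.
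- For $p_\psi\ge1/2$, the guided algorithm is at least as accurate as its unguided version.

This theorem gives the direction of the expert's effect but not its size. It also leaves out systematic expert errors, experts worse than chance, and metrics that tolerate a few wrong edges. We therefore ask two questions. *Can guidance be made monotone and safe for every expert?* And *how many samples can an expert of given quality save, under the best possible use of its advice?*

**Contributions.**

- **Monotonicity for arbitrary experts** (Theorem 5.2). Our algorithm LPC-Guess has gPC-Guess as a special case and keeps its three guarantees under weaker assumptions. When it searches all small conditioning sets, correcting an expert's mistake never creates an error in the output, on any dataset.
- **Robustness without an accuracy threshold** (Theorem 5.3). The calibrated variant cLPC-Guess is within $\delta$ of its expert-free baseline for every expert, distribution and sample size. It needs only valid p-values.
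- **The exact value of an expert** (Theorem 5.4, our main result). For Gaussian DAGs we find the optimal sample size, including its constant, in terms of the expert's spurious edges, its missed edges, and the number of errors allowed in the output.
- **A separation from ordering** (Proposition 5.6). At any fixed accuracy below one, gPC-Guess can fail with $o(d)$ samples where we need only polylogarithmically many. If its conditioning sets are capped in size, no ordering improves on the expert-free threshold, even with a perfect expert.

## 2 Related Work

**Global Causal Discovery.** Our search is based on the SGS and PC algorithms (Spirtes et al., 2000). Kalisch and Bühlmann (2007) proved high-dimensional consistency of PC under strong faithfulness. For Gaussian polytrees and polyforests, the optimal sample size without an expert has order $\lambda^{-2}\log d$ (Wang et al., 2024; Gao et al., 2025). Summarizing a pair by its largest p-value is standard in error control for PC (Li and Wang, 2009; Strobl et al., 2019).

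**Expert-Aided Discovery.** The closest work is Hiremath et al. (2025), whose criteria, edge ordering and coupling strategy we reuse. Ghanbari et al. (2015) had earlier ordered PC's tests by prior knowledge. Wadhwa and Dong (2021) and Schubert et al. (2026) give guarantees for knowledge that is correct. Wei et al. (2026) use a relaxed test level for LLM-supported pairs inside a Bayesian optimization pipeline. Shan and Zhou (2026) learn how much to trust a prior in a penalized autoregressive model and bound the excess data-fit loss. We know of no earlier matching upper and lower bounds on the samples needed to learn a skeleton with a fallible expert.

**Testing and Learning with Predictions.** Giving favored hypotheses a larger level is p-value weighting (Genovese et al., 2006). Our calibration is a dyadic relative of step-up testing (Hochberg, 1988; Romano and Shaikh, 2006). Thresholds that are sums of square roots are familiar from variable selection (Butucea et al., 2018). Saad and Nosratinia (2018) showed that noisy labels move the community detection threshold only when their error rate is polynomially small, and we find the same phenomenon here. Our covering argument borrows the graph of strong correlations from Jin et al. (2014). Choo et al. (2023) study imperfect advice for choosing interventions.

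## 3 Problem Setup and Level Guidance

We observe $n$ independent samples of $V=\{x_1,\dots,x_d\}$, whose law is Markov to a DAG with skeleton $\mathcal S^*$. There are $m=\binom d2$ pairs. A pair is *true* if it lies in $\mathcal S^*$ and *false* otherwise. We are given an upper bound $q\ge1$ on the number of parents of a node.

Each pair $e$ and set $W\subseteq V\setminus e$ has a p-value $\pi(e\mid W)\in[0,1]$. The test at level $\alpha$ *accepts* independence if $\pi(e\mid W)>\alpha$. The p-values are *valid* if $\mathbb P(\pi(e\mid W)\le\alpha)\le\alpha$ whenever $W$ d-separates $e$. They may depend on one another arbitrarily.

Fix a topological order. For a false pair $e$, let $W_e$ be the parent set of its later endpoint, which d-separates $e$. Define
$$P_e=\max_{|W|\le q}\pi(e\mid W)\quad\text{for every } e,\qquad Q_e=\pi(e\mid W_e)\quad\text{for false } e .$$

The expert supplies a skeleton $\widehat{\mathcal S}$, independent of the samples. It has $a=|\widehat{\mathcal S}\setminus\mathcal S^*|$ *spurious* edges and $b=|\mathcal S^*\setminus\widehat{\mathcal S}|$ *missed* edges. Some results concern special experts:

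- An expert is *exchangeable* if, given $(a,b)$, its spurious and missed sets are independent and uniform.
- A *channel expert* includes each false pair with probability $f_+$ and omits each true pair with probability $f_-$, independently.
- The *symmetric expert* of G2G is the channel expert with $f_+=f_-=1-p_\psi$.

As in G2G, the expert may also label conditioning sets as separating or not, independently and with accuracy $p_{\text{d-sep}}$. Our algorithms use these labels only to save time.

### 3.1 Problem Statement and Design Criteria

For an output $\widetilde{\mathcal S}$, the structural Hamming distance is $\mathrm{SHD}=|\widetilde{\mathcal S}\triangle\mathcal S^*|$. Let $\Phi=\mathbb P(\mathrm{SHD}=0)$, where the probability covers the data, the expert and the algorithm.

G2G asks for consistency (C1), monotonicity in expert accuracy (C2), and no harm above an accuracy threshold (C3). We keep the first, strengthen the other two, and add a fourth.

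- **C1. Consistency.** $\Phi\to1$ as $n\to\infty$, for every expert.
- **C2⁺. Pathwise monotonicity.** Correcting the guess never adds an error to the output.
- **C3⁺. Uniform robustness.** No expert lowers $\Phi$ by more than a chosen $\delta$.
- **C4. Optimality.** At each expert quality, no algorithm needs asymptotically fewer samples.

### 3.2 The Gaussian Model

Only C4 needs a parametric model. Let $\rho(e\mid W)$ and $\hat\rho(e\mid W)$ be the population and sample partial correlations. The class $\mathcal M(d,q,\lambda,\kappa)$ consists of the centered Gaussian laws that are Markov to a DAG of in-degree at most $q$ and satisfy two conditions:

1. $|\rho(e\mid W)|\ge\lambda$ for every true pair $e$ and every $|W|\le q$.
2. The correlation matrix has eigenvalues in $[1/\kappa,\kappa]$, where $\kappa\ge2$.

We let $d\to\infty$, allow $q,\lambda,\kappa$ to vary with $d$, and assume
$$q\lambda\to0,\qquad q\log(q\kappa)=o(\log d),\qquad n=\lceil 2\mu^2\lambda^{-2}\log d\rceil \tag{1}$$
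for a constant $\mu>0$. For bounded $q$, this permits any $\lambda\to0$ and any $\kappa=d^{o(1)}$. Out-degrees are unrestricted. In this model we use
$$\pi(e\mid W)=\min\bigl\{1,\;2\exp\bigl(-(n-q)\hat\rho(e\mid W)^2/2\bigr)\bigr\}, \tag{2}$$
which is valid (Appendix A.1). The goal is to find the smallest $\mu$ that permits recovery.

## 4 Level Guidance in Constraint-Based Discovery

A single significance level has to guard against about $d^2$ false pairs. A good guess contains far fewer of them, so the pairs in it can be retained on weaker evidence.

> **Subroutine 1: Leveled Edge Loop**
>
> **Inputs:** guess $\widehat{\mathcal S}$, cap $q$, levels $\alpha_0\le\alpha_1$, pool rule (*full* or *adjacent*).
>
> 1. Let $\mathcal C$ be the complete graph. Set $\alpha_e=\alpha_1$ for $e\in\widehat{\mathcal S}$ and $\alpha_e=\alpha_0$ otherwise.
> 2. List the pairs outside $\widehat{\mathcal S}$ and then those in $\widehat{\mathcal S}$, shuffling each group uniformly.
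> 3. For each pair $e$ in this order:
>    - Form its pool. The full pool contains all $W\subseteq V\setminus e$ with $|W|\le q$. The adjacent pool keeps only those contained in the $\mathcal C$-neighborhood of an endpoint of $e$.
>    - Scan the pool by increasing size. Within a size, take predicted separators first, shuffling each group.
>    - At the first $W$ with $\pi(e\mid W)>\alpha_e$, delete $e$ from $\mathcal C$ and move to the next pair.
> 4. Return $\mathcal C$.

With the adjacent pool, no cap and $\alpha_0=\alpha_1$, this is gPC-Guess. Here we follow the text and proofs of Hiremath et al., where each pair is finished before the next begins. Their pseudocode puts the set size in the outer loop instead. Proposition 5.6(b) applies to both readings.

### 4.1 A Finite-Sample Error Bound

Define
$$Z=\#\{e\text{ false}:Q_e\le\alpha_e\}+\#\{e\text{ true}:P_e>\alpha_e\},\qquad \beta(\alpha)=\max_{e\in\mathcal S^*}\mathbb P(P_e>\alpha).$$

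**Lemma 4.1.** *With the full pool, $\mathrm{SHD}\le Z$. With either pool, $Z=0$ implies $\mathrm{SHD}=0$. For valid p-values and fixed levels,*
$$\mathbb E Z\le m\alpha_0+\mathbb E[a]\,\alpha_1+|\mathcal S^*|\,\beta(\alpha_1)+\mathbb E[b]\,\beta(\alpha_0). \tag{3}$$

*Proof.* The full pool retains $e$ exactly when $P_e\le\alpha_e$, and $Q_e\le P_e$. This gives the first claim. If $Z=0$, no true pair is ever deleted. Hence $W_e$ is in the pool of each false pair $e$, and $e$ is deleted. For (3), condition on $\widehat{\mathcal S}$ and sum over the four kinds of pairs. ∎

### 4.2 Comparing Two Experts

The next lemma extends the coupling of Hiremath et al. to exchangeable experts. Consider items of two types, *early* and *late*, which belong in the first and second group respectively. An expert misplaces independent uniform sets of $a$ early and $b$ late items. Each group is then shuffled.

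**Lemma 4.2.** *If $a'\le a$ and $b'\le b$, the two orderings can be coupled so that, in passing from $(a,b)$ to $(a',b')$:*

1. *the order within each type is unchanged;*
2. *an early item that preceded a late item still precedes it;*
3. *no correctly placed item becomes misplaced.*

The proof is in Appendix A.2.

### 4.3 The Cost of Searching over Conditioning Sets

A true edge must survive up to $d^q$ tests. A union bound over them would multiply the sample size by a factor of order $q$. The following lemma shows that, to first order, the whole search is as powerful as a single test.

**Lemma 4.3.** *Assume (1) and (2). Fix $y\ge0$ and $0<t\le3/2$ with $y+t\le\mu$. Then, uniformly over $\mathcal M(d,q,\lambda,\kappa)$,*
$$\beta\bigl(d^{-y^2}\bigr)\le d^{-t^2+o(1)} .$$

**Proof sketch.** Link two variables if their correlation exceeds a small threshold. The eigenvalue bound leaves each variable with few links. The regression residuals of $e$ on $W$ are nearly determined by the part of $W$ that is connected to $e$ by links, and there are only $d^{o(1)}$ such parts. We apply a sharp tail bound to these and a crude union bound to the small remainders. Appendix A.3 gives the full proof.

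## 5 Expert Augmented Algorithms

### 5.1 LPC-Guess

LPC-Guess (level-guided PC) runs Subroutine 1 with fixed levels. In the Gaussian model, suppose we want fewer than $d^h$ errors, where $0\le h<1$. Exact recovery is the case $h=0$. For a slack $\eta\in(0,1/2]$, we take $\alpha_0=d^{-y_0^2}$ and $\alpha_1=d^{-y_1^2}$ with
$$y_0=\sqrt{2-h}+\eta,\qquad y_1=\min\bigl\{y_0,\;(\mu-\sqrt{1-h}-\eta)_+\bigr\}. \tag{4}$$
These levels use the signal strength through $\mu$, but nothing about the expert. When samples are plentiful, the two levels coincide.

### 5.2 cLPC-Guess

The second algorithm needs no signal strength. It estimates $a$ by counting the guessed edges that the data would remove.

> **Algorithm 1: Calibrated LPC-Guess (cLPC-Guess)**
>
> **Inputs:** guess $\widehat{\mathcal S}$, cap $q$, tolerance $\delta\in(0,1)$, pool rule.
>
> 1. Set $\alpha_0=\delta/(2m)$ and $\ell_r=\max\{\alpha_0,\;\delta/(4r^22^r)\}$ for integers $r\ge1$.
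> 2. Let $\hat r$ be the least $r\ge1$ for which fewer than $2^{r-1}$ pairs $e\in\widehat{\mathcal S}$ have $P_e>\ell_r$.
> 3. Run Subroutine 1 with levels $\alpha_0$ and $\alpha_1=\ell_{\hat r}$.

**Lemma 5.1.** *For valid p-values and any expert, with probability at least $1-\delta$ every false pair satisfies $Q_e>\alpha_e$ in cLPC-Guess.*

Both algorithms compute at most $md^q$ distinct p-values.

### 5.3 Theoretical Guarantees

**Consistency (C1).** Fix the distribution and let $n\to\infty$. Suppose the levels stay between two deterministic sequences at which the tests are consistent. For cLPC-Guess these sequences are $\alpha_0$ and $\ell_1$. There are finitely many tests, so $\mathbb P(Z=0)\to1$. Lemma 4.1 then gives $\Phi\to1$ for every expert.

**Monotonicity and Robustness (C2⁺, C3⁺).** The next two theorems hold for every sample size and need no Gaussian assumption.

**Theorem 5.2 (Performance of LPC-Guess).** *Fix any levels $\alpha_0\le\alpha_1$.*

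**(a)** *With the full pool, if $\widehat{\mathcal S}'\triangle\mathcal S^*\subseteq\widehat{\mathcal S}\triangle\mathcal S^*$, then on every dataset the corresponding outputs satisfy $\widetilde{\mathcal S}'\triangle\mathcal S^*\subseteq\widetilde{\mathcal S}\triangle\mathcal S^*$. Thus exact recovery, SHD and the F1 score all weakly improve.*

**(b)** *With either pool and exchangeable experts, $\Phi$ does not decrease when $(a,b)$ becomes stochastically smaller. In particular, $\Phi$ is nondecreasing in $p_\psi$, and for $p_\psi\ge1/2$ it is at least its value under random guessing.*

**(c)** *Suppose test outcomes are independent and, for each pair and level, every separator is at least as likely to be accepted as every non-separator. Then the expected number of tests is nonincreasing in $p_{\text{d-sep}}$.*

Parts (b) and (c) contain the three inequalities of Theorem 5.3 of Hiremath et al. Part (c) drops their assumption that all tests have common error rates.

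**Theorem 5.3 (Performance of cLPC-Guess).** *Suppose the p-values are valid. For every expert, the following hold.*

**(a)** *With either pool, $\Phi\ge\bar\Phi-\delta$. Here $\bar\Phi$ is the recovery probability of the expert-free full-pool search at level $\alpha_0$.*

**(b)** *With the adjacent pool, $\Phi\ge\Phi_{\mathrm{gPC}}-\delta$. Here $\Phi_{\mathrm{gPC}}$ is the recovery probability of gPC-Guess with the same expert at level $\alpha_0$.*

**(c)** *With the full pool, correcting any set of mistakes in a fixed guess lowers $\Phi$ by at most $\delta$.*

**Optimality (C4).** We describe the expert by exponents $A\le2$ and $B\le1$, standing for about $d^A$ spurious and $d^B$ missed edges. Define $R=\max\{R_1,R_2\}$, where
$$R_1=\begin{cases}\sqrt{1-h}+\sqrt{A-h},&A\ge h,\\0,&A<h,\end{cases}\qquad R_2=\begin{cases}\sqrt{2-h}+\sqrt{B-h},&B\ge h,\\0,&B<h.\end{cases}$$

**Theorem 5.4 (The Value of an Expert).** *Assume (1), and fix $0\le h<1$. Parts (a) and (b) hold uniformly over $\mathcal M(d,q,\lambda,\kappa)$, for any expert with $\mathbb E a\le d^{A+o(1)}$ and $\mathbb E b\le d^{B+o(1)}$.*

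**(a)** *If $\mu\ge R+2\eta$, then LPC-Guess with levels (4) and the full pool has $\mathbb E[\mathrm{SHD}]=o(d^h)$. For $h=0$, either pool gives $\Phi\to1$.*

**(b)** *If $h=0$ and $\mu>\max\{R,1\}$, then cLPC-Guess with $\delta=1/\log d$ and either pool has $\Phi\to1$. It uses none of $\lambda,\kappa,A,B$.*

**(c)** *Take a channel expert with $f_+=d^{A-2+o(1)}$ and $f_-=d^{B-1+o(1)}$, both at most $1/2$. Suppose that $A>h$ and $\mu<R_1$, or that $B>h$ and $\mu<R_2$. Then every estimator based on the samples and $\widehat{\mathcal S}$ satisfies*
$$\inf_{\mathcal M(d,q,\lambda,\kappa)}\mathbb P(\mathrm{SHD}<d^h)\to0,$$
*even if it knows $q,\lambda,\kappa,f_+$ and $f_-$.*

Since $\eta$ is arbitrary, $2R^2\lambda^{-2}\log d$ is the sharp threshold whenever $A,B\ne h$.

**Corollary 5.5.** *Take the symmetric expert with $1-p_\psi=d^{-\gamma+o(1)}\le1/2$, where $0\le\gamma<2-h$. The sharp threshold for making fewer than $d^h$ errors is*
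$$n=2\bigl(\sqrt{1-h}+\sqrt{2-\gamma-h}\bigr)^2\,\frac{\log d}{\lambda^2}.$$

*Proof.* Here $A=2-\gamma>h$ and $B=1-\gamma$. Concavity of the square root gives $R_1\ge R_2$. ∎

A coin-flip expert carries no information, so $\gamma=0$ also gives the expert-free threshold. Our last result compares these rates with guidance by order alone.

**Proposition 5.6 (Limits of Ordering).**

**(a)** *Run gPC-Guess with a symmetric expert and Fisher's $z$-test at any level $\alpha\le1/2$. Let the Gaussian model have a single edge, of correlation $\lambda\to0$. If $n\to\infty$ and $n=o((1-p_\psi)d)$, then $\Phi\to0$.*

**(b)** *Assume (1) with $\mu<1+\sqrt2$. Consider any algorithm that uses (2) at one common level, deletes a pair only after a test with $|W|\le q$ accepts, and retains a pair only if its marginal test rejects. There is a model in $\mathcal M(d,q,\lambda,\kappa)$ on which $\Phi\to0$, for every expert and every choice of level.*

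Part (b) covers PC, PC-Guess and gPC-Guess with conditioning sets capped at size $q$. The remaining proofs are in Appendices A.4–A.8.

**Remark 5.7.** These results have four consequences.

- *The cap removes an exponential loss.* Take fixed $p_\psi<1$, bounded $q$ and $\kappa$, and $\lambda=1/\log d$. Our algorithms need $O(\log^3d)$ samples, whereas gPC-Guess fails with $o(d)$.
- *Fixed accuracy has no first-order value.* For fixed $p_\psi\in[1/2,1)$, no algorithm saves a constant fraction of the samples.
- *A sparse guess can save an arbitrarily large factor.* At $\gamma=1$, the guess still has about $d$ wrong edges. Yet it divides the sample size by more than $1/(4(1-h))$.
- *Omissions cost more than additions.* For exact recovery, $d^{c}$ missed edges require $\mu\ge\sqrt2+\sqrt c$, while $d^{c}$ spurious edges require only $\mu\ge1+\sqrt c$, for $0<c\le1$.

## 6 Discussion

Letting the expert choose between two levels turns the qualitative guarantee of G2G into an optimal quantitative one. Fixed levels give exact monotonicity, but tuning them optimally uses $\lambda$. Calibrated levels need no such input and are monotone up to $\delta$.

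The sharp thresholds concern skeletons of Gaussian models under (1), and the lower bound concerns experts who supply a skeleton. Constant signal strength, badly conditioned models and edge orientation remain open. Our results are theoretical, and we report no experiments.

## Appendix A: Lemmas, Theorems, and Proofs

### A.1 Preliminaries

Bold letters denote data columns in $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\widehat{\mathbb E}$ for the sample average. "With high probability" means with probability tending to one. Put $\sigma=\sqrt{2\log d/n}$. Under (1),
$$\lambda=(\mu+o(1))\sigma,\qquad q\sigma\to0,\qquad q=o(\log d),\qquad \log d=o(n).$$

We use two published inequalities.

**Spherical caps** (Ball, 1997, Lemma 2.2). A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $s\ge0$ with probability at most $e^{-Ns^2/2}$. Under conditional independence, $\hat\rho(e\mid W)$ is distributed as such a coordinate with $N=n-|W|$. Hence (2) is valid.

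**Gaussian chaos** (Boucheron et al., 2013, Example 2.12). For independent standard normals $g_k$, real $c_k$ and $\tau>0$,
$$\mathbb P\Bigl(\sum_kc_k(g_k^2-1)>2|c|\sqrt\tau+2\tau\max_k|c_k|\Bigr)\le e^{-\tau}. \tag{5}$$

Let $u,v$ be jointly Gaussian and standard, with correlation $\rho$. Their product has the law of $\frac{1+\rho}2g_1^2-\frac{1-\rho}2g_2^2$. So (5) gives
$$\mathbb P\Bigl(|(\widehat{\mathbb E}-\mathbb E)[uv]|>\sqrt{2(1+\rho^2)\tau/n}+2\tau/n\Bigr)\le2e^{-\tau}. \tag{6}$$
In particular, under (1), with high probability all unit-variance variables $x_k$ satisfy $|\mathbf x_k|^2=(1+o(1))n$ simultaneously.

### A.2 Proof of Lemma 4.2

For each type, draw a list of independent uniform numbers in $(0,1)$, as long as the number of items of that type. In the early list, add $1$ to the first $a$ numbers. In the late list, add $1$ to all but the first $b$. Sort each list, and assign its entries to the items of that type according to an independent uniform ranking. Order all items by these keys. The second group consists of the items with key above $1$.

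The misplaced sets are independent and uniform. Given these sets, the fractional parts of the keys are independent and uniform. So the ordering has the required law.

Now use the same numbers and rankings for $(a',b')$. Each order statistic of the early list weakly decreases, and each order statistic of the late list weakly increases. Every item keeps its rank within its type. All three claims follow. ∎

### A.3 Proof of Lemma 4.3

Scale the variables to unit variance, and let $\Sigma$ be their correlation matrix. Fix a pair $e=\{x_i,x_j\}$. For $|W|\le q$, let $u_W$ and $v_W$ be the population residuals of $x_i$ and $x_j$ on $W$, scaled to unit variance. Thus $\rho_W:=\rho(e\mid W)=\mathbb E[u_Wv_W]$. Set $\varepsilon=(q\log d)^{-1/2}$.

**Step 1: A small cover.** We construct a map $W\mapsto W^\circ\subseteq W$ that takes $d^{o(1)}$ values and satisfies
$$\|u_W-u_{W^\circ}\|\le\varepsilon,\qquad\|v_W-v_{W^\circ}\|\le\varepsilon. \tag{7}$$

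Let $\theta=\varepsilon/(2q\kappa)$, and link $x_k$ to $x_l$ if $|\Sigma_{kl}|>\theta$. Since $\sum_l\Sigma_{kl}^2=(\Sigma^2)_{kk}\le\kappa$, each variable has at most $\kappa/\theta^2$ links. Let $W^\circ$ consist of the members of $W$ reachable from $e$ by links inside $W\cup e$.

The set $W^\circ$ can be built in at most $q$ steps. Each step either adds nothing or adds a variable linked to one of at most $q+1$ variables already present. So the number of possible sets $W^\circ$ is at most
$$\bigl(1+(q+1)\kappa/\theta^2\bigr)^q\le\bigl(9q^4\kappa^3\log d\bigr)^q .$$
This is $d^{o(1)}$ by (1), provided $q\log\log d=o(\log d)$. That condition is clear when $q\le\sqrt{\log d}$. Otherwise it follows from (1) and $\log\log d\le2\log q$.

To prove (7), assume $W^\circ\ne W$. Write $u_{W^\circ}$ as a linear combination of $x_i$ and $W^\circ$, with coefficient vector $c$. This vector has at most $q$ entries, and $|c|^2\le\kappa$. No $x_k\in W\setminus W^\circ$ is linked to $W^\circ\cup e$, so
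$$|\mathbb E[u_{W^\circ}x_k]|\le\theta\sqrt{q\kappa}.$$
For $x_k\in W^\circ$ this covariance is zero. The vector of covariances of $u_{W^\circ}$ with $W$ therefore has norm at most $\theta q\sqrt\kappa$. Since the eigenvalues of $\Sigma_{WW}$ are at least $1/\kappa$, the projection of $u_{W^\circ}$ onto the span of $W$ has norm at most $\theta q\kappa=\varepsilon/2$.

Subtracting this projection leaves a positive multiple of $u_W$. So the unit vectors $u_W$ and $u_{W^\circ}$ form an acute angle with sine at most $\varepsilon/2$, and their distance is at most $\varepsilon$. The same argument applies to $v_W$.

**Step 2: Crude bounds for all sets.** Let $\tau_0=(q+3)\log d$ and $\omega=2\sqrt{\tau_0/n}+2\tau_0/n$. Then
$$\tau_0/n=o(\sigma),\qquad\omega=O(\sqrt q\,\sigma)=o(1),\qquad\varepsilon\omega=o(\sigma).$$

Abbreviate $u=u_W$ and $u^\circ=u_{W^\circ}$, and likewise for $v$. Let $\Pi$ be the projection onto the data columns of $W$. The columns $\mathbf u$ and $\mathbf v$ are independent of $\Pi$, so $|\Pi\mathbf u|^2$ and $|\Pi\mathbf v|^2$ have law $\chi^2_{|W|}$.

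There are at most $d^q$ sets $W$. By (5) and (6), with probability $1-O(d^{-3})$ all of them satisfy
$$|\Pi\mathbf u|^2,\,|\Pi\mathbf v|^2\le5\tau_0,\qquad \widehat{\mathbb E}[u^2],\,\widehat{\mathbb E}[v^2]\le1+\omega,\qquad |(\widehat{\mathbb E}-\mathbb E)[uv-u^\circ v^\circ]|\le2\varepsilon\omega .$$
The last bound uses (7) and the identity $uv-u^\circ v^\circ=(u-u^\circ)v+u^\circ(v-v^\circ)$.

The statistic $\hat\rho(e\mid W)$ is the cosine between $(I-\Pi)\mathbf u$ and $(I-\Pi)\mathbf v$. On the above event, therefore,
$$|\hat\rho(e\mid W)|\ge\frac{|\widehat{\mathbb E}[u_Wv_W]|-5\tau_0/n}{1+\omega}\qquad\text{for all }|W|\le q. \tag{8}$$
So far $e$ may be true or false.

**Step 3: A sharp bound on the cover.** Now let $e$ be true, and fix $s\in(0,t)$. Apply (6) with $\tau=s^2\log d$ to each possible $W^\circ$. Except with probability $d^{-s^2+o(1)}$, all of them satisfy
$$|(\widehat{\mathbb E}-\mathbb E)[u^\circ v^\circ]|\le(1+|\rho_{W^\circ}|)s\sigma+s^2\sigma^2 .$$
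By (7), $|\rho_{W^\circ}|\le|\rho_W|+2\varepsilon$. Combining this with Step 2 and $|\rho_W|\ge\lambda$, we obtain for every $W$
$$|\widehat{\mathbb E}[uv]|\ge|\rho_W|(1-s\sigma)-(1+2\varepsilon)s\sigma-s^2\sigma^2-2\varepsilon\omega\ge(\mu-s-o(1))\sigma .$$
By (8), $\min_W|\hat\rho(e\mid W)|\ge(\mu-s-o(1))\sigma$.

**Step 4: Conclusion.** By (2), the event $P_e>d^{-y^2}$ requires $|\hat\rho(e\mid W)|\le(y+o(1))\sigma$ for some $W$. Since $\mu-s>y$, this contradicts Step 3 for large $d$. Hence
$$\beta(d^{-y^2})\le d^{-s^2+o(1)}+O(d^{-3}).$$
This holds for every $s<t$, and $t^2<3$. All the estimates are uniform over the class. ∎

### A.4 Proof of Theorem 5.2

**Part (a).** With the full pool, $e$ is retained exactly when $P_e\le\alpha_e$. If $P_e\le\alpha_0$ or $P_e>\alpha_1$, the decision does not depend on the guess. Otherwise it equals the expert's label for $e$. So correcting a label either changes nothing or corrects that one decision.

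**Part (b).** It suffices to compare fixed counts $a'\le a$ and $b'\le b$. Apply Lemma 4.2, with false pairs early and true pairs late, and give both runs the same data. Suppose the run with $(a,b)$ succeeds. We show by induction along the second ordering that the second run decides every pair correctly.

In a run with no error so far, the graph at the turn of $e$ consists of $\mathcal S^*$ and the false pairs not yet processed.

- If $e$ is false, claim 1 of the lemma makes this graph the same in both runs. By claim 3, the level of $e$ is no larger in the second run. The test that deleted $e$ in the first run is thus still in the pool and still accepts.
- If $e$ is true, claim 2 makes the second graph a subgraph of the first. By claim 3, the level of $e$ is no smaller in the second run. So every test in its pool still rejects.

For the symmetric expert, $a$ and $b$ are independent binomials that decrease stochastically with $p_\psi$.

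**Part (c).** Fix a pair and a set size, and call the corresponding part of the pool a batch. Condition on the guess, the order of pairs, and the outcomes of all tests, performed or not, for earlier pairs and for smaller sizes of this pair. These determine whether the batch is reached and what it contains. Their law does not depend on $p_{\text{d-sep}}$.

If the batch is ordered as $W_1,\dots,W_N$, its expected number of tests is
$$\sum_{l=0}^{N-1}\prod_{k\le l}\mathbb P(\text{the test on }W_k\text{ rejects}).$$
Apply Lemma 4.2 with separators early. Each prefix of the better ordering arises from the corresponding prefix of the worse one by replacing some non-separators with equally many separators. So no product increases. Summing over batches proves the claim. ∎

### A.5 Proofs of Lemma 5.1 and Theorem 5.3

**Lemma 5.1.** Condition on $\widehat{\mathcal S}$. Except with probability $m\alpha_0=\delta/2$, every false pair has $Q_e>\alpha_0$.

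Put $\delta_r=\delta/(4r^2)$, and let $F_r$ count the spurious edges with $Q_e\le\delta_r2^{-r}$. Then $\mathbb EF_r\le a\delta_r2^{-r}$. Markov's inequality gives
$$\mathbb P(F_r\ge1)\le\delta_r\quad\text{if }2^r\ge a,\qquad\mathbb P(F_r>a/2)\le\delta_r\quad\text{if }2^r<a .$$
Since $\sum_r\delta_r<\delta/2$, all these bad events are avoided with probability at least $1-\delta$.

In that case, whenever $2^r<a$, at least $a/2>2^{r-1}$ spurious edges have $P_e\ge Q_e>\ell_r$, so $\hat r\ne r$. Hence $2^{\hat r}\ge a$ and $F_{\hat r}=0$. Every false pair therefore has $Q_e>\alpha_e$. ∎

**Theorem 5.3.** Let $\mathcal E$ be the event of Lemma 5.1. In each part we show that, on $\mathcal E$, success of the comparison run implies success of ours.

**(a)** If the expert-free search succeeds, every true pair has $P_e\le\alpha_0\le\alpha_e$. On $\mathcal E$ we then have $Z=0$, and Lemma 4.1 applies.

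**(b)** Give both algorithms the same data and order of pairs, and suppose gPC-Guess succeeds. We show by induction that both hold the same graph before each pair. In our run, a true pair faces a subset of the tests it survived in gPC-Guess, at a level no smaller, so it is retained. A false pair has $W_e$ in its pool, so on $\mathcal E$ it is deleted.

**(c)** Suppose the run with the original guess succeeds. Then every true pair has $P_e\le\ell_{\hat r}$, so only spurious edges contribute to the count at index $\hat r$. Correcting the guess cannot increase this count. The corrected run therefore stops no later, and its level $\alpha_1$ is no smaller. The level of each true pair is thus no smaller, and all true pairs are retained. On the event $\mathcal E$ for the corrected run, all false pairs are deleted. ∎

### A.6 Proof of Theorem 5.4(a) and (b)

**Part (a).** We bound the four terms of (3), using $|\mathcal S^*|\le qd=d^{1+o(1)}$.

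1. We have $m\alpha_0\le d^{2-y_0^2}\le d^{h-\eta^2}$.
2. If $A<h$, then $\mathbb Ea=o(d^h)$. Otherwise $\mu\ge R_1+2\eta$ and $A\le2$ give $y_1\ge\sqrt{A-h}+\eta$. Hence $\mathbb E[a]\,\alpha_1\le d^{h-\eta^2+o(1)}$.
3. If $y_1=0$, then $\alpha_1=1$ and $\beta(\alpha_1)=0$. Otherwise Lemma 4.3 applies with $y=y_1$ and $t=\sqrt{1-h}+\eta$. Hence $|\mathcal S^*|\,\beta(\alpha_1)\le d^{h-\eta^2+o(1)}$.
4. If $B<h$, then $\mathbb Eb=o(d^h)$. Otherwise $\mu\ge R_2+2\eta$, so Lemma 4.3 applies with $y=y_0$ and $t=\sqrt{B-h}+\eta$. Hence $\mathbb E[b]\,\beta(\alpha_0)\le d^{h-\eta^2+o(1)}$.

Thus $\mathbb EZ=o(d^h)$, and Lemma 4.1 gives both claims.

**Part (b).** Choose $\eta\in(0,1/2]$ with $\mu\ge\max\{R,1\}+2\eta$. Let $A_+=\max\{A,0\}$ and $y=\sqrt{A_+}+\eta$, so that $y+1+\eta\le\mu$.

By Lemma 4.3 with $t=1+\eta$, with high probability every true pair has $P_e\le d^{-y^2}$. By Markov's inequality, with high probability $a\le d^{A_++\eta^2/2}$.

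Let $r$ be the least positive integer with $2^{r-1}>a$. Then $2^r\le4(a+1)$ and $r=O(\log d)$, so $\ell_r\ge d^{-y^2}$ for large $d$. At this index only spurious edges are counted, and there are fewer than $2^{r-1}$ of them. Hence $\hat r\le r$ and $\alpha_1\ge d^{-y^2}$. No true pair in $\widehat{\mathcal S}$ contributes to $Z$.

For large $d$ we also have $\alpha_0\ge d^{-(\sqrt2+\eta)^2}$. So item 4 above, with $h=0$, shows that with high probability no missed edge contributes to $Z$. Lemma 5.1 handles the false pairs. Thus $\mathbb P(Z=0)\to1$. ∎

### A.7 Proof of Theorem 5.4(c)

We treat the two hypotheses together by setting
$$(s_1,s_2)=\begin{cases}(\sqrt{1-h},\ \sqrt{A-h})&\text{in Case I: }A>h,\ \mu<R_1,\\(\sqrt{B-h},\ \sqrt{2-h})&\text{in Case II: }B>h,\ \mu<R_2.\end{cases}$$
An estimator can ignore extra samples, so we may increase $\mu$ and assume $s_1<\mu<s_1+s_2$. Then $(\mu-s_1)^2<s_2^2$. By continuity, some $t\in(0,s_1)$ satisfies
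$$\mu^2-2\mu t+s_1^2-s_2^2<0. \tag{9}$$
Put $\zeta=(s_1^2-t^2)/2\in(0,1/2)$, $D=\lceil1/\zeta\rceil$ and $w=\lambda/\sqrt{1-D\lambda^2}$.

**Step 1: A prior on models.** Designate $M=\lceil d/2\rceil$ variables as roots and $K=\lceil d^{1-\zeta}\rceil$ as leaves. The rest are isolated. Each leaf $j$ independently draws a label $k_j$, which is $0$ with probability $1/2$ and otherwise a uniform root. Set $x_j=wx_{k_j}+\xi_j$, with $x_0=0$. The roots, the isolated variables and the noises $\xi_j$ are independent standard normals.

The probability that some root has more than $D$ children is at most $M(K/M)^{D+1}\to0$. Suppose none does, and consider an edge $e$ and a set $W\subseteq V\setminus e$. The conditional variance $v$ of the root of $e$ given $W$ is at least $1/(1+(D-1)w^2)$. Therefore
$$\rho(e\mid W)^2=\frac{w^2v}{1+w^2v}\ge\frac{w^2}{1+Dw^2}=\lambda^2 .$$
The correlation matrix has blocks of size at most $D+1$, with off-diagonal entries at most $w\to0$. Its eigenvalues thus tend to $1$. So the prior gives mass $1-o(1)$ to $\mathcal M(d,q,\lambda,\kappa)$.

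**Step 2: The error at one leaf.** Condition on the root columns. With high probability they all satisfy $\nu_k:=w|\mathbf x_k|=(\mu+o(1))\sqrt{2\log d}$, and we assume this.

The observation for leaf $j$ consists of $\mathbf x_j$ and the expert's labels on the pairs joining $j$ to the roots. The pairs formed by $k_j$ and this observation are independent and identically distributed over $j$. All other observations are independent of them.

The posterior odds of $k_j=k$ against $k_j=0$ are $L_k\Lambda_k/M$, where
$$\log L_k=w\langle\mathbf x_k,\mathbf x_j\rangle-\frac{\nu_k^2}2,\qquad\Lambda_k=\begin{cases}(1-f_-)/f_+,&\{x_k,x_j\}\in\widehat{\mathcal S},\\f_-/(1-f_+),&\text{otherwise.}\end{cases}$$
Given $k_j=k$, we have $\log L_k=\nu_k^2/2+\nu_kg$ with $g$ standard normal. Consider two independent events.

- The first is $g\le-t\sqrt{2\log d}$. It has probability $d^{-t^2+o(1)}$, and it gives $L_k\le d^{\mu^2-2\mu t+o(1)}$.
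- The second is that the expert includes $\{x_k,x_j\}$ in Case I, or omits it in Case II. In both cases it has probability $d^{s_1^2+h-1+o(1)}$, and it gives $\Lambda_k=d^{1+s_1^2-s_2^2+o(1)}$.

If both occur, (9) makes the odds less than $1$ for large $d$, so the posterior mode is not $k$. Hence the posterior mode errs at each leaf with probability at least $d^{h-1+2\zeta+o(1)}$.

**Step 3: All leaves.** The number of errors made by the posterior modes is binomial, with mean at least $d^{h+\zeta+o(1)}$. It is therefore at least $d^h$ with high probability.

Now take any estimator, and condition on all observations and on its internal randomness. The labels $k_j$ remain independent. At each leaf, the estimator's set of root neighbors is wrong with at least the conditional probability that the posterior mode is wrong. So its number of wrong leaves stochastically dominates that of the posterior modes.

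Different wrong leaves give different wrong pairs. Hence $\mathbb P(\mathrm{SHD}<d^h)\to0$ under the prior, and Step 1 completes the proof. ∎

### A.8 Proof of Proposition 5.6

**Part (a).** Let the edge be $\{x_1,x_2\}$. Represent the ordering by keys $U_e+\mathbf 1\{e\in\widehat{\mathcal S}\}$, with $U_e$ independent and uniform on $(0,1)$. Let $J$ be the set of $x_k$, $k\ge3$, such that $\{x_1,x_k\}\in\widehat{\mathcal S}$ and $U_{1k}>U_{12}$.

Every member of $J$ is still adjacent to $x_1$ when the true edge is tested. The set $J$ is independent of the data. Given $U_{12}$, its size is binomial with parameters $d-2$ and $(1-p_\psi)(1-U_{12})$. So $|J|/n\to\infty$ in probability, and $J$ contains a diverging number of disjoint blocks $W$ of size $n-4$.

Condition on $J$, $\mathbf x_1$ and $\mathbf x_2$. The cosine between these two columns tends to $0$ in probability. The orthogonal complements of the blocks' columns are independent uniform four-dimensional subspaces. The statistic $\hat\rho(\{x_1,x_2\}\mid W)$ is the cosine between the projections of $\mathbf x_1$ and $\mathbf x_2$ onto the subspace for $W$.

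The first four coordinates of a uniform orthonormal pair in $\mathbb R^n$, multiplied by $\sqrt n$, converge in law to two independent standard Gaussian vectors. By rotation invariance, the conditional law of $\hat\rho$ thus converges to that of the cosine between two such vectors in $\mathbb R^4$.

For $|W|=n-4$, Fisher's statistic is $\operatorname{artanh}\hat\rho$. The test accepts at every level $\alpha\le1/2$ if this is below $0.67$ in absolute value. So the blocks accept independently, each with probability bounded away from zero. With high probability at least one accepts, and the true edge is deleted.

**Part (b).** Take $\lfloor d/4\rfloor$ disjoint edges $x_j=\lambda x_i+\sqrt{1-\lambda^2}\,\xi_j$, with unit variances and all other variables isolated. This model lies in the class for large $d$. At a common level, success requires $P_f>\pi(e\mid\varnothing)$, and hence
$$\min_{|W|\le q}|\hat\rho(f\mid W)|<|\hat\rho(e\mid\varnothing)|,\qquad\text{for all false }f\text{ and true }e. \tag{10}$$
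Choose $t\in(0,\min\{1,\mu\})$ and $y$ with $\mu-t<y<\sqrt2$.

For a true pair $e=\{x_i,x_j\}$,
$$\hat\rho(e\mid\varnothing)=\frac{\lambda|\mathbf x_i|+\sqrt{1-\lambda^2}\,g_e}{|\mathbf x_j|},$$
where the $g_e$ are independent standard normals. Each $g_e$ lies within distance $1$ of $-t\sqrt{2\log d}$ with probability $d^{-t^2+o(1)}$. Since $t<1$, with high probability some true pair has $|\hat\rho(e\mid\varnothing)|=(\mu-t+o(1))\sigma$.

The isolated variables form $\Theta(d^2)$ false pairs. Their marginal sample correlations are pairwise independent, by rotation invariance. Each has the law of $g/\sqrt{g^2+\chi^2_{n-1}}$, with $g$ standard normal and independent of the chi-square variable. So each exceeds $y\sigma$ with probability at least $d^{-y^2-o(1)}$. Since $y^2<2$, Chebyshev's inequality shows that with high probability one such pair $f$ does.

For this pair, $u_W$ and $v_W$ are its two endpoints, whatever $W$ is. Inequality (8) holds for all pairs simultaneously with probability $1-O(1/d)$. It gives $\min_W|\hat\rho(f\mid W)|\ge(y-o(1))\sigma$, so (10) fails with high probability. ∎
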